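\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Tipping Again and Again:\\ Ordered Multistability in Adoption--Consensus Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruf, Paarporn and Par\'e coupled SIS product adoption to consensus opinion dynamics, and observed a tipping point between the none-adopt and all-adopt states. We ask how many tipping points a network of $N$ communities can pass as a uniform initial seed grows from zero to one. A binary threshold model can tip at most $N$ times. For the coupled model with an exceptional product, we prove that the maximum is $2^{\Theta(N)}$. The reason is that the model can do exact arithmetic: the roots in $(0,1)$ of any polynomial computed with $\ell$ operations can be realized as the interior equilibria of $O(\ell)$ communities with bounded integer parameters. It follows that deciding whether the all-adopt state attracts every positive initial condition is coNP-hard, on directed networks in which some opinions respond only to other opinions. Exponentially long ordered chains of stable equilibria also occur on weighted undirected networks. In the other direction, we give an asymptotically sharp bound on the sum of the barriers along any chain. When peer adoption rates are comparable to endogenous ones, it allows only linearly many robust steps.
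\end{abstract}

\section{Introduction}

Whether a new product succeeds can depend on how many people use it at the start. A seed size at which the long-run outcome jumps is called a tipping point, and such points are a main reason for distinguishing social contagion from the spread of disease \cite{granovetter,centola}. The irreducible networked SIS model has none, since all of its nonzero trajectories have the same limit \cite{lajmanovich}. A binary threshold model on $N$ nodes can have several, but no more than $N$: growing seeds give growing sets of final adopters, so each jump uses up a node.

Ruf, Paarporn and Par\'e \cite{ruf} showed that tipping can arise from two ingredients that do not tip on their own, SIS adoption and linear consensus. They gave sufficient conditions for convergence to the none-adopt state (the ``flop'') and to the all-adopt state (the ``hit''). They also identified a class of unstable equilibria, and simulated a network in which one of these separates the flop from the hit. This paper asks how many times their model can tip.

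Later adoption--opinion models have been analyzed through reproduction numbers \cite{alutto}, and bistability has been obtained from higher-order contagion \cite{samadi}. Recent work on related systems produces many stable states in two ways. The first is to enrich the nonlinearity. Alexandersen and Bassett \cite{alexandersen} obtain additional endemic states by raising the degree of a feedback function. Avram \cite{avram} obtains arbitrarily long ordered chains by choosing a response function for each desired length. The second way is to couple multistable blocks weakly. Boudourides \cite{boudourides} shows that $m$ blocks with $r$ stable states each give $r^m$ stable equilibria. These cannot all be reached by one growing seed, since in the uncoupled limit a chain among them has at most $m(r-1)+1$ members. In contrast, we keep the cubic equations of \cite{ruf}, choose only the network parameters, and obtain a single chain of exponential length.

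Our construction also bears on stability tests. Global stability is known to be hard, or even undecidable, for broad classes of polynomial vector fields \cite{ahmadi,shevchenko}. Finding the least fixed point of a monotone map given by an arbitrary circuit is NP-hard \cite{etessami}. Those results use the freedom to design the dynamics, and do not cover the model of \cite{ruf}.

Several of our tools are borrowed. Opening a monotone feedback loop to read off equilibria and their stability is the method of Angeli and Sontag \cite{angeli}. Carrying each quantity together with its negative imitates the dual-rail encoding of monotone Boolean circuits \cite{goldschlager}. Chebyshev polynomials are the classical example of short computations with many real roots \cite{borodin}. Perrucci and Sabia \cite{perrucci}, following Plaisted \cite{plaisted}, used them to show that detecting a real root is NP-hard. The new ingredient is a pair of three-community networks whose equilibrium responses are exactly $m\pm\frac14m(1-m)$.

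Our results, all for an exceptional product in the sense of \cite{ruf}, are as follows.
\begin{itemize}
\item We realize the roots in $(0,1)$ of any polynomial given by a straight-line program as the interior equilibria of a directed network of proportional size (Theorem~\ref{th:real}).
\item We show that the largest number of tipping points on $N$ communities is $2^{\Theta(N)}$ (Theorem~\ref{th:count}). Ordered chains of exponentially many stable equilibria exist even with symmetric weights (Theorem~\ref{th:undir}).
\item We show that global attraction of the hit, or of the flop, is coNP-hard to decide (Theorem~\ref{th:hard}). The instances are directed and, as \cite{ruf} permits, contain communities whose opinion ignores their own adoption.
\item We bound the sum of the barriers along any chain by a quantity that does not depend on the opinion network (Theorem~\ref{th:budget}).
\end{itemize}

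\subsection{Notation}
The all-zeros and all-ones vectors in $\mathbb R^n$ are $0_n$ and $1_n$. For vectors, $y\le z$ means $y_i\le z_i$ for all $i$, and $y\ll z$ means $y_i<z_i$ for all $i$. The largest real part of an eigenvalue of $J$ is $\alpha(J)$, and $J$ is Hurwitz if $\alpha(J)<0$. For $u\in(0,1)$ and $R>0$ put
\[
\lambda(u)=\frac{u}{1-u},\qquad h_R(u)=\frac{Ru}{1-u+Ru},
\]
so that $\lambda(h_R(u))=R\lambda(u)$. The Chebyshev polynomial $T_d$ is defined by $T_d(\cos\psi)=\cos d\psi$, and satisfies $T_{2d}=2T_d^2-1$.

\section{Model}

Community $i\in\{1,\dots,N\}$ has an adoption level $x_i\in[0,1]$ and an opinion $o_i\in[0,1]$. The model of \cite{ruf} for an exceptional product ($\gamma_i=1$ in their notation) is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_i&=f_i(x,o)=-\delta_ix_i(1-o_i)+(1-x_i)\,o_i\,b_i(x),\\
\dot o_i&=g_i(x,o)=\sum_{j\ne i}w^o_{ij}(o_j-o_i)+w_i^x(x_i-o_i),
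\end{aligned}
\end{equation}
where
\[
b_i(x)=\beta_{ii}+\sum_{j\ne i}\beta_{ij}x_j
\]
and all parameters are nonnegative. Here $\delta_i$ is the drop rate, $\beta_{ii}$ is the endogenous adoption rate, and the $\beta_{ij}$ are peer adoption rates. We say that $i$ \emph{observes} $j\neq i$ if $\beta_{ij}>0$, and that $i$ \emph{listens to} $j$ if $w^o_{ij}>0$. We write $r_i=b_i/\delta_i$ and $\Omega_i=b_i(1_N)$. The standing assumptions are those of \cite{ruf}.

\begin{assumption}\label{as:rates}
Every community has $\delta_i>0$ and $\beta_{ii}>0$.
\end{assumption}
\begin{assumption}\label{as:w}
At least one community has $w_i^x>0$.
\end{assumption}
\begin{assumption}\label{as:conn}
The listening relation is strongly connected.
\end{assumption}

A \emph{network} is a choice of $N$ and of parameters satisfying these assumptions. We write $z=(x,o)$ for the state, $F=(f,g)$ for the vector field, $J$ for its Jacobian and $\varphi_t$ for its flow. The cube $[0,1]^{2N}$ is forward invariant \cite[Proposition~1]{ruf}, and stability is understood relative to it. The flop $0_{2N}$ and the hit $1_{2N}$ are always equilibria.

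\section{Analysis}

We begin with the form of the equilibria.

\begin{proposition}\label{pr:eq}
There is a row-stochastic matrix $M$, depending only on the weights $w^o_{ij}$ and $w^x_i$, such that every equilibrium has $o=Mx$. Every equilibrium other than the flop and the hit lies in $(0,1)^{2N}$ and satisfies
\begin{equation}\label{eq:odds}
\lambda(x_i)=r_i(x)\,\lambda(o_i)\quad\text{for all } i.
\end{equation}
\end{proposition}
\begin{proof}
The equations $g=0$ read $(\mathcal L+W)o=Wx$, where $\mathcal L$ is the Laplacian of the listening weights and $W=\mathrm{diag}(w_i^x)$. The matrix $\mathcal L+W$ is an irreducibly diagonally dominant M-matrix, so it has a nonnegative inverse \cite{berman}. Take $M=(\mathcal L+W)^{-1}W$. Then $M1_N=1_N$ because $\mathcal L1_N=0_N$.

If $x_i=0$, then $f_i=0$ gives $o_i=0$. If $o_i=0$, then $g_i=0$ gives $o_j=0$ for every $j$ to which $i$ listens. In either case $o=0_N$ by Assumption~\ref{as:conn}, and then $f=0$ gives $x=0_N$. In the same way, a coordinate equal to one forces $z=1_{2N}$. At an interior point, $f_i=0$ is equivalent to \eqref{eq:odds}.
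\end{proof}

The off-diagonal entries of $J$ that can be nonzero are
\begin{equation}\label{eq:jac}
\begin{aligned}
\frac{\partial f_i}{\partial x_j}&=(1-x_i)o_i\beta_{ij},&
\frac{\partial g_i}{\partial x_i}&=w_i^x,\\
\frac{\partial f_i}{\partial o_i}&=\delta_ix_i+(1-x_i)b_i(x),&
\frac{\partial g_i}{\partial o_j}&=w^o_{ij},
\end{aligned}
\end{equation}
with $j\ne i$. They are nonnegative on the cube, so the flow preserves the order $\le$.

A \emph{seed} $s\in(0,1)$ stands for the initial condition $s1_{2N}$. The seeds attracted to a given equilibrium with Hurwitz Jacobian form an open set, and by order preservation this set is an interval, possibly empty.

\begin{definition}
A \emph{tipping point} is an endpoint in $(0,1)$ of such an interval. A \emph{level} is an equilibrium in $(0,1)^{2N}$ with Hurwitz Jacobian. A \emph{staircase} of length $K$ is a chain $z^1\le\dots\le z^K$ of distinct levels. It is \emph{seeded} if each of its levels attracts some seed.
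\end{definition}

A seeded staircase of length $K$ gives at least $K-1$ tipping points. The theorems below are proved in the Appendix.

\subsection{The Number of Tipping Points}

A \emph{straight-line program} of length $\ell$ starts from the polynomials $1$ and $\tau$. In each of its $\ell$ steps it forms the sum, difference or product of two polynomials already obtained.

\begin{theorem}\label{th:real}
Given a straight-line program of length $\ell\ge1$ for $P\in\mathbb Z[\tau]$, one can construct in polynomial time a network with $N=O(\ell)$, with all parameters in $\{0,1,\dots,75\}$ and all $w_i^x\in\{0,1\}$, that has the following property. There is a smooth curve $\zeta:(0,1)\to(0,1)^{2N}$, running from the flop to the hit with $\zeta'\gg0_{2N}$, such that:
\begin{enumerate}
\item the interior equilibria are exactly the points $\zeta(\tau)$ with $P(\tau)=0$;
\item at such a point, $\alpha(J)$ has the sign of $P'(\tau)$;
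\item the trajectory from $\zeta(\tau)$ is nondecreasing if $P(\tau)>0$, and nonincreasing if $P(\tau)<0$.
\end{enumerate}
\end{theorem}

The network thus has the interior equilibria of the scalar equation $\dot\tau=P(\tau)$, with the same linear stability. The degree of $P$ can be exponential in $\ell$, and this leads to the answer to our question.

\begin{theorem}\label{th:count}
For every $N\ge43$, some network of $N$ communities has a seeded staircase of length
\[
2^{\lfloor (N-43)/24\rfloor}.
\]
This holds on a nonempty open set of parameter vectors with all entries positive. Conversely, no network of $N$ communities has more than $3^N$ equilibria with Hurwitz Jacobian. Hence the largest number of tipping points on $N$ communities is $2^{\Theta(N)}$.
\end{theorem}

\subsection{Deciding Whether a Product Goes Viral}

When all $w_i^x>0$, the conditions $\beta_{ii}>\delta_i$ for all $i$ guarantee convergence to the hit, and the conditions $\delta_i>\Omega_i$ for all $i$ guarantee convergence to the flop \cite[Theorems~1 and~2]{ruf}. For the SIS model, row conditions of this kind can be sharpened to an exact eigenvalue test. The next result is an obstruction to an exact test for \eqref{eq:model} under Assumptions~\ref{as:rates}--\ref{as:conn}.

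\begin{theorem}\label{th:hard}
It is coNP-hard to decide whether every trajectory of a given network that starts in $(0,1]^{2N}$ converges to the hit. This remains true for networks with parameters in $\{0,1,\dots,75\}$ whose hit is asymptotically stable and whose flop is unstable. The same statements hold with the hit and the flop exchanged, and with $[0,1)^{2N}$ in place of $(0,1]^{2N}$.
\end{theorem}

Unless $\mathrm{NP}=\mathrm{coNP}$, therefore, no family of certificates checkable in polynomial time, Lyapunov functions included, covers every network on which the product goes viral.

\begin{remark}
The hard instances are directed and have some $w_i^x=0$. Their Jacobians at the hit and the flop are singular, so local stability there is decided by nonlinear terms. We do not prove hardness when all $w_i^x>0$, or when the hit and the flop are hyperbolic.
\end{remark}

\subsection{Barriers Between Levels}

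We next measure how firmly the levels are separated. A \emph{discount} $\eta\ge0$ replaces every $\delta_i$ by $e^{-\eta}\delta_i$. At an equilibrium $z$ of the original network, the discounted vector field is nonnegative. The discounted trajectory from $z$ therefore increases to a limit, which we denote by $z[\eta]$. For levels $z\le\bar z$, define the \emph{barrier}
\[
H(z,\bar z)=\inf\{\eta\ge0:\ z[\eta]\ge\bar z\}.
\]
It is the least discount needed to lift the market from $z$ to $\bar z$.

\begin{theorem}\label{th:budget}
Every staircase $z^1\le\dots\le z^K$ satisfies
\begin{equation}\label{eq:budget}
\sum_{k=1}^{K-1}H(z^k,z^{k+1})\le\sum_{i=1}^N\log\frac{\Omega_i}{\beta_{ii}}.
\end{equation}
The bound is asymptotically sharp. For any $\Lambda>1$, $0<\eta_0<\log\Lambda$ and $n\ge3$, there is a network with $N=2n$ for which the right side of \eqref{eq:budget} is $n\log\Lambda$, and which has a staircase with $n-2$ barriers, each at least $\eta_0$.
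\end{theorem}

\begin{corollary}\label{co:robust}
Suppose $\Omega_i\le\Lambda\beta_{ii}$ for all $i$. A staircase whose barriers are all at least $\eta>0$ has length at most $1+N\eta^{-1}\log\Lambda$.
\end{corollary}

The opinion network can thus divide the total barrier into exponentially many parts, but the ceiling on that total is set by peer adoption alone.

\begin{remark}
A small discount moves a level only slightly, so barriers between distinct levels are positive. By \eqref{eq:budget}, a network without peer adoption has no staircase of length two. In that special case the equations of Proposition~\ref{pr:eq} are those of a haploid migration--selection model, for which uniqueness results are classical \cite{karlin}.
\end{remark}

\section{Undirected Networks}

The networks behind Theorems~\ref{th:real}--\ref{th:hard} pass information around a directed loop. One might expect reciprocal influence to rule out long staircases, but it does not.

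\begin{theorem}\label{th:undir}
For every $N\ge49$ there is a network of $N$ communities, with all parameters positive and with $\beta_{ij}=\beta_{ji}$ and $w^o_{ij}=w^o_{ji}$ for all $i\ne j$, that has a staircase of length $2^{\lfloor(N-49)/24\rfloor}$.
\end{theorem}

The proof closes the loop through the adoption layer, and then makes each layer symmetric using weights of very different sizes. This changes the time scales, and we do not claim that the resulting staircase is seeded.

\section{Examples}\label{sec:ex}

Our constructions use three kinds of component.

A \emph{relay} is one community with $\delta_i=\beta_{ii}=w_i^x=1$ that observes nobody. The \emph{hub} is a distinguished community with the same parameters, and its opinion is denoted by $\tau$.

A \emph{gate} of sign $\sigma\in\{+,-\}$ consists of three communities $A$, $B$, $C$ with the rates in Table~\ref{tab:gate}. Community $A$ observes nobody and listens to communities outside the gate. Community $B$ observes and listens to $A$ only, and $C$ observes and listens to $B$ only. These two listening weights equal one. Finally, $w_A^x=w_B^x=0$ and $w_C^x=1$.

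\begin{table}[h]
\centering
\begin{tabular}{c|cc|ccc|ccc}
$\sigma$&$\delta_A$&$\beta_{AA}$&$\delta_B$&$\beta_{BB}$&$\beta_{BA}$&$\delta_C$&$\beta_{CC}$&$\beta_{CB}$\\\hline
$+$&6&5&75&35&1&10&12&3\\
$-$&6&7&21&35&1&6&4&1
\end{tabular}
\caption{Rates of the two gates.}\label{tab:gate}
\end{table}

The \emph{input} of a gate or relay is the weighted mean $m$ of the outside opinions to which it listens. Lemma~\ref{le:gate} shows that the equilibrium output $o_C$ of a gate is
\begin{equation}\label{eq:q}
q_\sigma(m)=m+\tfrac{\sigma}{4}\,m(1-m).
\end{equation}
In the examples below, $\Phi(\tau)$ is the rate of change of the hub's opinion when all other variables are at rest. By Lemma~\ref{le:loop}, its zeros in $(0,1)$ give the interior equilibria, and its slope gives their stability.

\subsection{A Continuum of Equilibria}
Let one gate of each sign listen to the hub, and let the hub listen to both outputs with unit weights. Then $\Phi=q_+(\tau)+q_-(\tau)-2\tau=0$. This network of seven communities has a curve of equilibria joining the flop to the hit.

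\subsection{One Interior Equilibrium}
Now feed each of the two outputs into a gate of the opposite sign, and let the hub listen to the two new outputs instead. This gives $13$ communities, with
\[
\Phi=q_-(q_+(\tau))+q_+(q_-(\tau))-2\tau=\tfrac18\tau(1-\tau)(2\tau-1).
\]
There is one interior equilibrium, and it is unstable. The first positive gate has $x_C=5/8$ and $o_C=9/16$ there. This equilibrium is therefore outside the class in \cite[Lemma~3]{ruf}, which requires $x=o$.

\subsection{A Long Staircase}
The proof of Theorem~\ref{th:count} uses $24n+19$ communities to obtain
\[
\Phi=24\,\varepsilon\left(\frac{\tau(1-\tau)}{384}\right)^{2^n}T_{2^n}(1-2\tau),
\]
with $\varepsilon>0$ small. For $n=11$, this gives $283$ communities with $1024$ levels, each reached by some seed. A binary threshold model of that size has at most $284$ ordered outcomes. The drift $\Phi$ is doubly exponentially small in $n$, so such a staircase would not be visible in an ordinary simulation. Some fragility is unavoidable, by Corollary~\ref{co:robust}.

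\section{Conclusion}

SIS adoption coupled with consensus can tip exponentially often along one increasing family of seeds. The same mechanism makes global attraction of the hit coNP-hard to decide under the standing assumptions of \cite{ruf}. The barriers between ordered levels nevertheless obey a simple bound determined by the adoption rates. It remains open to find the exact exponential growth rate, and to decide whether hardness persists when every community responds to its own adoption.

\section{Appendix}

We use four standard facts about \eqref{eq:model}, none of which needs Assumption~\ref{as:conn}. The first three hold because the entries \eqref{eq:jac} are nonnegative \cite[Chapters~3 and~4]{smith}. The fourth follows from the implicit function theorem, a local quadratic Lyapunov function, and continuous dependence of solutions.

\begin{itemize}
\item[(F1)] The flow preserves $\le$ and $\ll$ on the cube. In particular, the open cube is forward invariant.
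\item[(F2)] If $F(z)\ge0_{2N}$, then $\varphi_t(z)$ is nondecreasing in $t$ and converges to an equilibrium. If $F(z)\le0_{2N}$, it is nonincreasing and converges to an equilibrium.
\item[(F3)] Suppose $J$ is irreducible on the open cube. If $y\le z$ are distinct interior points, then $\varphi_t(y)\ll\varphi_t(z)$ for $t>0$.
\item[(F4)] Suppose $\varphi_t(z)\to z^*$ and $J(z^*)$ is Hurwitz. After a sufficiently small change of $z$ and of the parameters, the trajectory still converges to an equilibrium with Hurwitz Jacobian. That equilibrium tends to $z^*$ as the change tends to zero.
\end{itemize}

We first analyze the components of Section~\ref{sec:ex}.

\begin{lemma}\label{le:gate}
Fix an input $m\in(0,1)$. The equilibrium equations of a relay or gate have exactly one solution with coordinates in $[0,1]$. Each coordinate is a smooth increasing bijection of $(0,1)$ onto itself, as a function of $m$, with positive derivative. A relay has $x=o=m$, and a gate of sign $\sigma$ has $o_C=q_\sigma(m)$.
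\end{lemma}
\begin{proof}
For a relay, $f=o-x$. Thus $x=o$, and then $g=0$ gives $o=m$.

For a gate, the opinion equations give $o_A=o_B=m$ and $o_C=(x_C+m)/2$. The first two adoption equations then give $x_A=h_{r_A}(m)$ and $x_B=h_{r_B}(m)$. The remaining equation is
\begin{equation}\label{eq:G}
x_C\Big(1-\frac{x_C+m}{2}\Big)-r_C(1-x_C)\frac{x_C+m}{2}=0.
\end{equation}
Its left side has degree at most two in $x_C$, is negative at $0$, and is positive at $1$. It therefore has exactly one root in $[0,1]$, and its derivative at that root is positive.

For $\sigma=+$, successive substitution gives
\begin{gather*}
x_A=\frac{5m}{6-m},\qquad r_B=\frac{35+x_A}{75}=\frac{2(7-m)}{5(6-m)},\\
x_B=\frac{2m(7-m)}{3(2-m)(5-m)},\\
r_C=\frac{12+3x_B}{10}=\frac{(3-m)(4-m)}{(2-m)(5-m)}.
\end{gather*}
Take $x_C=m(3-m)/2$, so that $o_C=m(5-m)/4=q_+(m)$. Then
\[
\lambda(x_C)=\lambda(m)\frac{3-m}{2-m},\qquad
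\lambda(o_C)=\lambda(m)\frac{5-m}{4-m}.
\]
Their ratio is $r_C$, so this $x_C$ is the root of \eqref{eq:G}.

For $\sigma=-$, we get
\begin{gather*}
x_A=\frac{7m}{6+m},\qquad r_B=\frac{35+x_A}{21}=\frac{2(5+m)}{6+m},\\
x_B=\frac{2m(5+m)}{(2+m)(3+m)},\\
r_C=\frac{4+x_B}{6}=\frac{(1+m)(4+m)}{(2+m)(3+m)}.
\end{gather*}
Take $x_C=m(1+m)/2$, so that $o_C=m(3+m)/4=q_-(m)$. Then
\[
\lambda(x_C)=\lambda(m)\frac{1+m}{2+m},\qquad
\lambda(o_C)=\lambda(m)\frac{3+m}{4+m},
\]
and the ratio is again $r_C$.

The limits at $m=0$ and $m=1$ can be read from the formulas. The derivatives of $x_A$ and $x_B$ are positive because $h_R(u)$ has positive partial derivatives in $R$ and $u$. Finally, $x_C$ has derivative $1+\frac\sigma2(1-2m)>0$.
\end{proof}

A \emph{circuit} is built by starting from the hub, numbered $1$, and adding gates and relays one at a time. Its \emph{terminals} are the hub, the relays, and the communities $C$ of the gates. Each new component listens only to terminals already present.

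We \emph{close} a circuit by letting the hub listen to some other terminals, and then deleting every component from which no chain of listeners leads to the hub. The remaining components listen only to remaining terminals. The listening relation is now strongly connected, so a closed circuit is a network.

\begin{lemma}\label{le:loop}
In a closed circuit, fix $o_1=\tau\in(0,1)$. The equilibrium equations other than $g_1=0$ have a unique solution $\zeta(\tau)$ in the cube. Each coordinate of $\zeta$ is a smooth bijection of $(0,1)$ with positive derivative. Let $o_j(\tau)$ denote the opinions on this curve, and put
\[
\Phi(\tau)=\sum_{j\neq1} w^o_{1j}\,(o_j(\tau)-\tau).
\]
Then $J$ is irreducible on the open cube, and statements 1)--3) of Theorem~\ref{th:real} hold with $\Phi$ in place of $P$.
\end{lemma}
\begin{proof}
The equation $f_1=0$ gives $x_1=\tau$. Apply Lemma~\ref{le:gate} to the components in their order of construction. This gives $\zeta$ and its properties, since every input is a convex combination of earlier opinions. Moreover,
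\begin{equation}\label{eq:res}
F(\zeta(\tau))=\Phi(\tau)\,\mathbf e,
\end{equation}
where $\mathbf e$ is the unit vector of the coordinate $o_1$. Statement 1) follows from uniqueness, and statement 3) follows from (F2).

Consider the directed graph of the entries \eqref{eq:jac} at an interior point. The opinion variables are strongly connected, and each $o_i$ influences $x_i$. At a terminal, $x_i$ influences $o_i$. Inside a gate, $x_A$ influences $x_B$, which influences $x_C$. Hence $J$ is irreducible.

By the Perron--Frobenius theorem there is $p\gg0_{2N}$ with $p^TJ=\alpha(J)p^T$. Differentiating \eqref{eq:res} gives $J\zeta'=\Phi'\mathbf e$, so
\begin{equation}\label{eq:sign}
\alpha(J)\,p^T\zeta'=\Phi'\,p^T\mathbf e .
\end{equation}
Both inner products are positive, which proves statement 2).
\end{proof}

We now program $\Phi$. Call a function $S(\tau)$ \emph{available} in a circuit if each of $\tau+S$ and $\tau-S$ is a convex combination, with constant coefficients, of the terminal opinions $o_j(\tau)$. The available functions form a convex set that contains $0$ and is closed under negation. Put
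\[
v=\tau(1-\tau),\qquad \xi=1-2\tau.
\]
Every circuit below begins with two gates that have input $\tau$, one of each sign. Their outputs are $q_\pm(\tau)$, so $v/4$ is available.

\begin{lemma}\label{le:arith}
If $S$ is available, then four more gates make both $\xi S/4$ and $S^2/8$ available. If $S_1$ and $S_2$ are available, then eight more gates make $S_1S_2/16$ available.
\end{lemma}
\begin{proof}
For $\sigma,\nu\in\{+,-\}$, add a gate of sign $\sigma$ with input $\tau+\nu S$. By \eqref{eq:q}, its output is
\[
y_{\sigma,\nu}=\tau+\nu S+\tfrac\sigma4\,(v+\nu\xi S-S^2).
\]
For both values of $\sigma$ we therefore have
\begin{align}
\tfrac12y_{\sigma,+}+\tfrac12y_{-\sigma,-}&=\tau+\sigma\,\xi S/4,\label{eq:lin}\\
\tfrac14y_{-\sigma,+}+\tfrac14y_{-\sigma,-}+\tfrac12q_\sigma(\tau)&=\tau+\sigma S^2/8.\label{eq:sq}
\end{align}
For the product, apply this to $S_\pm=(S_1\pm S_2)/2$. The mean of $S_+^2/8$ and $-S_-^2/8$ is $S_1S_2/16$.
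\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Say that a polynomial $V$ is a \emph{scale} for a polynomial $Q$ if $V>0$ on $(0,1)$ and both $V$ and $VQ$ are available. The function $v/4$ is a scale for $1$. Lemma~\ref{le:arith} makes $\xi v/16$ available, and $v/16$ is obtained from $v/4$ by averaging twice with $0$. The mean of $v/16$ and $-\xi v/16$ is $\tau v/16$. Hence $v/16$ is a scale for $\tau$.

Let $V_1,V_2$ be scales for $Q_1,Q_2$. Two products make $V_1V_2/16$ a scale for $Q_1Q_2$. Three products and two means make $V_1V_2/32$ a scale for $Q_1\pm Q_2$, because
\[
\frac{V_1V_2}{32}(Q_1\pm Q_2)=\frac12\cdot\frac{(V_1Q_1)V_2}{16}\pm\frac12\cdot\frac{V_1(V_2Q_2)}{16}.
\]
A scale $V$ for $P$ is thus reached after $O(\ell)$ elementary operations. Each is a mean of two available functions, or one of \eqref{eq:lin} and \eqref{eq:sq}.

After each operation, store the resulting opinions $\tau+S$ and $\tau-S$ in two new relays. Every input is then a convex combination whose coefficients are multiples of $1/4$, so integer listening weights of size at most four suffice. Close the circuit by letting the hub listen with weight one to the relay holding $\tau+VP$. Then $\Phi=VP$. On $(0,1)$ this has the sign of $P$, and $\Phi'=VP'$ at the zeros of $P$. Lemma~\ref{le:loop} completes the proof.
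\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
\emph{The staircase.} Let $n=\lfloor(N-19)/24\rfloor\ge1$. The hub and six gates, $19$ communities in all, make $U_0=\xi v/16$ and $V_0=v/16$ available. If $U_k$ and $V_k$ are available, then eight more gates make $U_k^2/8$ and $V_k^2/8$ available. By convexity, so are
\[
U_{k+1}=\frac{2U_k^2-V_k^2}{24},\qquad V_{k+1}=\frac{V_k^2}{24}.
\]
By induction, $V_k=24(v/384)^{2^k}$ and $U_k=V_kT_{2^k}(\xi)$. Reaching $k=n$ takes $24n+19\le N$ communities.

For $\varepsilon\ge0$, close the circuit by letting the hub listen with total weight $1+\varepsilon$ to the combination $\tau+U_n$, and with total weight $1$ to the combination $\tau-U_n$. Bring the size up to exactly $N$ with relays that listen to the hub, and to which the hub listens, with unit weights. These relays contribute nothing to $\Phi$. Thus $\Phi=\varepsilon U_n$, and the curve $\zeta$ does not depend on $\varepsilon$.

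The polynomial $T_{2^n}(1-2\tau)$ equals $1$ at $\tau=0$, and has the simple zeros
\[
\tau_j=\sin^2\frac{(2j-1)\pi}{2^{n+2}},\qquad j=1,\dots,2^n.
\]
Its derivative at $\tau_j$ is negative for odd $j$. For $\varepsilon>0$, Lemma~\ref{le:loop} shows that the points $\zeta(\tau_j)$ with $j$ odd form a staircase. Its length is $2^{n-1}=2^{\lfloor(N-43)/24\rfloor}$.

\emph{The seeds.} First take $\varepsilon=0$, so that every $\zeta(\tau)$ is an equilibrium. On the open cube, define the continuous function
\[
\mu(z)=\max_i\zeta_i^{-1}(z_i)=\min\{\tau:\ z\le\zeta(\tau)\}.
\]
An interior point $z$ lies between two points of the curve. By (F1), its trajectory stays between them, and $\mu$ is nonincreasing along it. Hence $\mu$ has a constant value $\theta(z)$ on the limit set of $z$. If this set contained a point $y\ne\zeta(\theta(z))$, then (F3) would give $\varphi_1(y)\ll\zeta(\theta(z))$. This would mean $\mu(\varphi_1(y))<\theta(z)$, a contradiction. Therefore $\varphi_t(z)\to\zeta(\theta(z))$.

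Whenever $0<a<\theta(z)<\bar a<1$, the trajectory of $z$ enters the open, forward invariant box
\[
\mathcal B(a,\bar a)=\{y:\ \zeta(a)\ll y\ll\zeta(\bar a)\}
\]
in finite time. So do the trajectories of nearby points, and hence $\theta$ is continuous. By (F1), $\theta(s1_{2N})$ tends to $0$ as $s\to0$ and to $1$ as $s\to1$. For each odd $j$ there is therefore a seed $s_j$ with $\theta(s_j1_{2N})=\tau_j$.

Choose $a_j\in(\tau_{j-1},\tau_j)$ and $\bar a_j\in(\tau_j,\tau_{j+1})$, where $\tau_0=0$. The trajectory of $s_j$ lies in $\mathcal B(a_j,\bar a_j)$ at some finite time. By continuous dependence, this remains true for all odd $j$ when $\varepsilon>0$ is small enough. Fix such an $\varepsilon$.

Now $\Phi(a_j)>0$. By (F1) and (F2), the trajectory from $\zeta(a_j)$ increases to an equilibrium between $\zeta(a_j)$ and $\zeta(\tau_j)$, and the only one is $\zeta(\tau_j)$. Likewise, the trajectory from $\zeta(\bar a_j)$ decreases to $\zeta(\tau_j)$. By (F1), the whole box converges to $\zeta(\tau_j)$, so the staircase is seeded.

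\emph{An open set.} By (F4), after any sufficiently small change of parameters that keeps them nonnegative, the seeds $s_j$ still converge to distinct levels. These levels are ordered by (F1). Every neighborhood of our parameter vector contains an open set of positive vectors.

\emph{The upper bound.} By Proposition~\ref{pr:eq}, each equilibrium is determined by a zero of $x\mapsto f(x,Mx)$, a system of $N$ polynomials of degree at most three. The Jacobian of this system is the Schur complement of $-(\mathcal L+W)$ in $J$. It is nonsingular whenever $J$ is Hurwitz. By B\'ezout's theorem there are at most $3^N$ such zeros, and each contributes at most two tipping points.
\end{proof}

The next proof needs control of the sign of $P$ at both endpoints, so we give a direct reduction in the spirit of \cite{perrucci,plaisted}.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take a 3-CNF formula with $c$ clauses in the variables $X_1,\dots,X_n$. We may assume that the all-true assignment violates it, after adding if necessary a fresh variable and a clause forcing it to be false. Let $d$ be the least power of two with $d\ge8c$, and put $Y_j=T_{d^j}(1-2\tau)$. Associate the factor $1-Y_j$ with the literal $X_j$, and the factor $1+Y_j$ with $\neg X_j$. On $[0,1]$, all factors lie in $[0,2]$. Let $\Pi_l$ be the product of the three factors of clause $l$, and set
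\[
P=2\sum_{l=1}^c\Pi_l-1.
\]
Repeated use of $T_{2k}=2T_k^2-1$ gives a straight-line program for $P$ of length $O(n\log d+c)$.

Given $\tau\in[0,1]$, declare $X_j$ true exactly when $Y_j(\tau)\ge0$. Every false literal then has a factor of at least one. If this assignment violates a clause, then $P(\tau)\ge1$. In particular, $P\ge1$ on $[0,1]$ if the formula is unsatisfiable. In all cases $P(0)\geq1$ and $P(1)\ge1$, since every $Y_j$ equals $1$ at the endpoints.

Suppose instead that there is a satisfying assignment. Put $a_j=0$ if it makes $X_j$ true, and $a_j=1$ otherwise. Let
\[
\psi=\pi\sum_{j=1}^n a_jd^{-j}\in(0,\pi),\qquad \tau=\frac{1-\cos\psi}{2}.
\]
Since $d$ is even, $d^j\psi\equiv\pi a_j+\epsilon_j\pmod{2\pi}$ with $0\le\epsilon_j\le\pi/(d-1)\le\pi/(7c)$. A true literal in the variable $X_j$ therefore has the factor $1-\cos\epsilon_j\le\pi^2/(98c^2)$. Every clause contains a true literal, so
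\[
P(\tau)\le 2c\cdot\frac{4\pi^2}{98c^2}-1<0.
\]
Thus $P$ has a root in $(0,1)$ exactly when the formula is satisfiable.

Apply Theorem~\ref{th:real} to $P$. If the formula is satisfiable, there is an interior equilibrium, which does not converge to the hit. If it is unsatisfiable, the trajectory from every $\zeta(\tau)$ increases to the hit. Every point of $(0,1]^{2N}$ lies above some $\zeta(\tau)$, and so converges to the hit by (F1). This proves coNP-hardness.

In both cases $P>0$ near the endpoints. For $\tau$ near $1$, the sets $\{z\ge\zeta(\tau)\}$ are therefore forward invariant neighborhoods of the hit. They shrink to the hit and are attracted to it, so the hit is asymptotically stable. For $\tau$ near $0$, the trajectory from $\zeta(\tau)$ increases to one of the finitely many nonzero equilibria, so the flop is unstable. Using $-P$ and reversing the inequalities gives the statements with the hit and the flop exchanged.
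\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:budget}]
Let $z=(x,o)$ and $\bar z=(\bar x,\bar o)$ be levels with $z\le\bar z$. We claim that
\begin{equation}\label{eq:one}
H(z,\bar z)\le\max_i\log\frac{b_i(\bar x)}{b_i(x)}.
\end{equation}
Suppose that $z[\eta]=(\hat x,\hat o)$ does not satisfy $z[\eta]\ge\bar z$. Then $z[\eta]$ is not the hit, and $z[\eta]\ge z$, so it is interior by Proposition~\ref{pr:eq}. The discount does not change $M$. Hence $\hat o=M\hat x$ and $\bar o=M\bar x$, and $\hat x\ge\bar x$ must fail. It follows that
\[
R=\max_j\frac{\lambda(\bar x_j)}{\lambda(\hat x_j)}>1.
\]
Let $i$ attain this maximum. We have $\bar x_j\le h_R(\hat x_j)$ for all $j$, and $h_R$ is concave because $R>1$. Jensen's inequality gives
\[
\bar o_i\le\sum_jM_{ij}h_R(\hat x_j)\le h_R(\hat o_i),
\]
that is, $\lambda(\bar o_i)\le R\lambda(\hat o_i)$. Using \eqref{eq:odds} in both networks, together with $\hat x\ge x$, we obtain
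\[
R=\frac{b_i(\bar x)\,\lambda(\bar o_i)}{e^\eta\,b_i(\hat x)\,\lambda(\hat o_i)}
\le R\,e^{-\eta}\,\frac{b_i(\bar x)}{b_i(x)}.
\]
So $\eta$ is at most the right side of \eqref{eq:one}, which proves the claim.

Along a staircase, the logarithms in \eqref{eq:one} are nonnegative, so their maximum is at most their sum over $i$. The sum over $k$ then telescopes. Since $\beta_{ii}\le b_i\le\Omega_i$, this gives \eqref{eq:budget}.

For sharpness, choose $\delta\in(e^{\eta_0},\Lambda)$ and take $n$ pairs, each consisting of a leader $i$ and a follower $j$. The leader has $\delta_i=\delta$, $\beta_{ii}=w_i^x=1$ and $\beta_{ij}=\Lambda-1$. The follower has $\delta_j=\beta_{jj}=w^o_{ji}=1$. Each leader listens with weight $\varepsilon$ to the follower of the preceding pair, cyclically. All other parameters are zero. The right side of \eqref{eq:budget} is $n\log\Lambda$.

For $1\le k\le n-1$, let $y^k$ be the vertex of the cube at which the first $k$ pairs equal one and the others equal zero. When $\varepsilon=0$, this is an equilibrium. Its Jacobian is block triangular, with one $2\times2$ block for each community. The block of a follower is triangular with negative diagonal. The block of a leader, at zero and at one respectively, is
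\[
\begin{bmatrix}-\delta&1\\1&-1\end{bmatrix},\qquad
\begin{bmatrix}-\Lambda&\delta\\1&-1\end{bmatrix}.
\]
All blocks are Hurwitz. They remain so under the discount $\eta_0$, since $1<e^{-\eta_0}\delta<\Lambda$.

For small $\varepsilon>0$, (F4) shows that the trajectory from $y^k$ converges to a nearby equilibrium $z^k$ with Hurwitz Jacobian. These equilibria are ordered by (F1), and interior by Proposition~\ref{pr:eq}. Applying (F4) to the discounted network shows that $z^k[\eta_0]$ is also near $y^k$, so it does not lie above $z^{k+1}$. Under a discount $\eta\le\eta_0$, the vector field is nonpositive at $z^k[\eta_0]$. Hence $z^k[\eta]\le z^k[\eta_0]$ by (F1) and (F2), and so $H(z^k,z^{k+1})\ge\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undir}]
\emph{A different closure.} Let $n=\lfloor(N-25)/24\rfloor\ge1$. As in the proof of Theorem~\ref{th:count}, use $24n+19$ communities to make $U_n$ available. Add two final gates, one of each sign, with input $u=\tau+U_n$. Modify these two gates so that $C$ still observes $B$, but listens with weight one to the hub instead of to $B$. Let the hub listen with weight one to each of these two communities $C$. Delete the earlier components from which no chain of listeners leads to the final gates, and pad to size $N$ with relays as before. This intermediate system need not satisfy Assumption~\ref{as:conn}.

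In a modified gate, $x_C$ solves \eqref{eq:G} with $m=\tau$ and with $r_C$ evaluated at the input $u$. The left side of \eqref{eq:G} has positive derivative in $x_C$ at its root, and negative derivatives in $r_C$ and $m$. Also, $r_C$ has positive derivative in $u$. Hence $x_C$ and $o_C$ are smooth functions of $(u,\tau)$ with positive partial derivatives. Write $o_C=Q_\sigma(u,\tau)$. By Lemma~\ref{le:gate}, $Q_\sigma(\tau,\tau)=q_\sigma(\tau)$.

We again obtain an interior curve $\zeta$ with $\zeta'\gg0_{2N}$ that satisfies \eqref{eq:res}, now with
\[
\Phi(\tau)=Q_+(\tau+U_n,\tau)+Q_-(\tau+U_n,\tau)-2\tau.
\]
The function $Q_++Q_--2\tau$ vanishes at $u=\tau$ and has positive derivative in $u$. So $\Phi$ is $U_n$ times a smooth positive function. The Jacobian is still irreducible on the open cube. Indeed, in a modified gate the variables $o_A$, $o_B$ and $x_A$ all have paths to $x_B$, and a path continues through $x_C$ and $o_C$ to $o_1$. By \eqref{eq:sign}, the $2^{n-1}$ equilibria $\zeta(\tau_j)$ with $j$ odd have Hurwitz Jacobians. They are ordered by $\ll$.

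\emph{Symmetric weights.} Give rank $\rho(i)=0$ to the hub, the padding relays and the two modified communities $C$. Give the other communities the ranks $1,2,\dots$ in their order of construction, with $A$ before $B$ before $C$. The listening weights among communities of rank zero are symmetric. Every other positive $w^o_{ij}$ has $\rho(i)>\rho(j)$.

For the adoption layer, put $\kappa(i)=1$ for communities of type $B$, $\kappa(i)=2$ for those of type $C$, and $\kappa(i)=0$ otherwise. If $i$ observes $j$, then $\kappa(i)>\kappa(j)$. For $\varepsilon>0$, define
\begin{gather*}
\tilde w_i^x=\varepsilon^{\rho(i)}w_i^x,\qquad \tilde\delta_i=\varepsilon^{\kappa(i)}\delta_i,\\
\tilde w^o_{ij}=\tilde w^o_{ji}=\varepsilon^{\rho(i)}w^o_{ij}\quad\text{if }\rho(i)\ge\rho(j),\ i\neq j,\\
\tilde\beta_{ij}=\tilde\beta_{ji}=\varepsilon^{\kappa(i)}\beta_{ij}\quad\text{if }\kappa(i)\ge\kappa(j).
\end{gather*}
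These weights are well defined and symmetric. Coefficient by coefficient, the new vector field $\tilde F$ satisfies
\[
\varepsilon^{-\kappa(i)}\tilde f_i=f_i+O(\varepsilon),\qquad
\varepsilon^{-\rho(i)}\tilde g_i=g_i+O(\varepsilon).
\]
Thus $\tilde F=EF_\varepsilon$, where $E$ is a positive diagonal matrix and $F_\varepsilon=F+O(\varepsilon)$.

For small $\varepsilon$, the implicit function theorem gives $2^{n-1}$ interior zeros of $F_\varepsilon$, ordered by $\ll$, whose Jacobians are Hurwitz and Metzler. A Metzler matrix $J$ is Hurwitz exactly when $Jp\ll0$ for some $p\gg0$ \cite{berman}, and multiplying $J$ on the left by $E$ preserves this property. These zeros therefore form a staircase for $\tilde F$.

Finally, add the same sufficiently small positive constant to every parameter. The staircase persists, the weights stay symmetric, and Assumptions~\ref{as:rates}--\ref{as:conn} hold. The length is $2^{n-1}=2^{\lfloor(N-49)/24\rfloor}$.
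\end{proof}

\end{document}
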